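# The Price of Sleep Timers: Sharp Energy Bounds for Intruder Tracking in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average cost sleep-scheduling problem of Prashanth, Chatterjee and Bhatnagar, in which $N$ sensors track an intruder and a sleeping sensor cannot be woken before its timer expires. We ask how many sensors have to be awake in a large network when the intruder performs a random walk. If sensors could be woken on demand, nine would suffice on a planar grid of any size. With timers, we show that detecting the intruder a fixed fraction $q\in(0,1)$ of the time takes
$$\kappa\, q\,\log N\,\big(\log\log N+\log\log\log N+O(1)\big)$$
awake sensors on average, where $\kappa=2\pi\sqrt{\det\Gamma}$ and $\Gamma$ is the covariance of a step. The upper bound comes from an explicit algorithm for the partially observed problem. The lower bound holds even for a controller that is always told the intruder's location. As a consequence, the average cost problem has an all-or-nothing transition: at a critical energy price, the tracking error of optimal policies jumps from near zero to near one. Dimension two is critical. The corresponding number of sensors is $\Theta(1)$ on a line and $\Theta(N^{1-2/d})$ in dimension $d\ge3$.

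## 1. Introduction

A wireless sensor saves energy by sleeping, and without a waking channel it must decide in advance for how long. Prashanth, Chatterjee and Bhatnagar [11], building on Fuemmeler and Veeravalli [4], model this situation as a partially observable Markov decision process (POMDP). Each of $N$ cells holds a sensor, and an intruder moves among the cells. A central controller pays $c$ for each awake sensor and $1$ whenever the intruder goes undetected. In the formulation of [11] the intruder never leaves, so one can ask about the steady state of the network.

The experiments in [11] compare policies on an $11\times11$ grid by the number of sensors awake and the number of detections per time step. We ask what the best tradeoff between these two numbers becomes as the grid grows. In particular, do a few awake sensors still suffice?

The difficulty comes from the distant sensors. Each can sleep for a long time, but there are many of them, and each must wake often enough to learn that the intruder is approaching. In the plane, every distance scale turns out to contribute about equally to the energy.

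Our contributions are the following.

**(i)** We determine the optimal energy–tracking tradeoff on the planar grid and torus, with its leading constant and second term (Theorem 1). At any fixed accuracy it is of order $\log N\log\log N$.

**(ii)** We give an algorithm that attains this tradeoff. It stores only the time and place of the last detection.

**(iii)** We determine the optimal average cost and locate a sharp threshold in $c$, above which tracking is not worth its energy (Theorem 2).

**(iv)** We find the order of the optimal energy in all other dimensions (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 define the model and the objectives. Section 5 presents the algorithm and the planar results, and Section 6 treats other dimensions. Sections 7 and 8 discuss the results and conclude. All proofs are in the appendix.

## 2. Related Work

The timer model is due to Fuemmeler and Veeravalli [4]. They observed that if the controller is given the intruder's location, the problem splits into one problem per sensor. This is the $Q_{\mathrm{MDP}}$ relaxation, and it gives a lower bound that can be computed for a given network. Fuemmeler, Atia and Veeravalli [5] extend the approach to general sensing models. The average cost version, together with learning algorithms for it, is from [11]. Tracking with sensors that can be activated on demand is studied in [1, 7, 10].

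A simple benchmark lets each sensor sleep only as long as the intruder cannot possibly reach it. This makes no errors, and keeps $O(\log N)$ sensors awake on a line and $O(\sqrt N)$ in the plane. We recall this observation from [4].

The problem of a single sensor is one of costly observation, as in [2]. The idea of skipping ahead by a squared distance divided by a logarithmic safety factor appears in Odlyzko's search for the maximum of a one-dimensional walk [9]; see also [3]. Our lower bound uses two standard tools: subsolutions of the average cost Bellman equation [12], and concave functions of the potential kernel as Lyapunov functions (see [8]).

The present results differ from these in three respects.

**(i)** The bounds in [4, 5] are evaluated numerically, one network at a time. We know of no earlier determination of how the optimum grows with $N$ at a positive tracking error, even up to constant factors.

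**(ii)** We solve the fully informed relaxation asymptotically, and we show that the POMDP has the same first two terms.

**(iii)** The guarantees in [11] concern the convergence of a learning scheme. Ours compare a policy with all other policies.

## 3. POMDP Formulation

The cells are $V=\{0,\dots,L-1\}^d$, so $N=L^d$. Let $X_n$ be a random walk on $\mathbb Z^d$ with step law $\mu$. The intruder's location is $l_n=\phi(X_n)$, where $\phi:\mathbb Z^d\to V$ acts on each coordinate in one of two ways.

- On the *torus*, $\phi$ reduces modulo $L$.
- On the *grid*, $\phi$ reduces modulo $2L$ and then maps $x\ge L$ to $2L-1-x$. Thus a coordinate that would leave the field stays where it is.

**Assumption 1.** The law $\mu$ is supported on $\{-1,0,1\}^d$, satisfies $\mu(z)=\mu(-z)$, and is positive at $0$ and at the unit coordinate vectors. On the grid, it is also invariant under a sign change of any one coordinate.

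In both cases $l_n$ is an irreducible aperiodic Markov chain with uniform stationary law.

Let $\Gamma$ be the covariance of $\mu$. We use the inner product $\langle x,z\rangle=x^T\Gamma^{-1}z$ and its norm $|\cdot|$, and we let $b$ be the largest norm of a step. The metric $\operatorname{dist}(x,y)$ on $V$ is the distance from any preimage of $x$ to the nearest preimage of $y$.

All sensors are awake at time $0$. A sensor $y$ that is awake at time $n$ receives a sleep time $a_n(y)\in\{0,1,\dots\}$ and is next awake at time $n+a_n(y)+1$. If the sensor at $l_n$ is awake, there is a *detection* and the controller learns $l_n$. Otherwise there is a *miss*. As in [11], the single-stage cost is
$$c\cdot\#\{\text{sensors awake at time } n\}+\mathbf 1\{\text{miss at time } n\}.$$

An *admissible* policy chooses sleep times from the observations so far, possibly at random. An *informed* policy may also use $X_0,\dots,X_n$ at time $n$. It is charged for misses in the same way.

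## 4. Average Cost Setting

For a policy $\pi$, let $W_n$ and $\varepsilon_n$ be the expected numbers of awake sensors and of misses per step, over the first $n$ steps. Define
$$W(\pi)=\limsup_n W_n,\qquad \varepsilon(\pi)=\limsup_n\varepsilon_n,\qquad J(\pi)=\limsup_n\,(cW_n+\varepsilon_n).$$
We study the optimal tradeoff and the optimal average cost,
$$W^*(\varepsilon)=\inf\{W(\pi):\varepsilon(\pi)\le\varepsilon\},\qquad J^*(c)=\inf_\pi J(\pi),$$
where the infima are over admissible policies. The *dormant* policy $a_n(y)=n$ has $W=0$ and $J=1$.

Throughout,
$$\lambda=\log N,\qquad \kappa=2\pi\sqrt{\det\Gamma}.$$
We fix $\mu$ and take $L$ sufficiently large. The letters $C$ and $\eta$ denote large and small positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on $\mu$ unless stated otherwise.

## 5. Average Cost Algorithm

In this section $d=2$.

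### 5.1 Choice of sleep times

A sensor at distance $r$ from the intruder will sleep for about
$$\theta(r,k)=\frac{r^2}{2k}-br \tag{1}$$
steps, where $k$ is a safety level.

The following rough count explains this choice. The sensor wakes at rate $2k/r^2$, and these rates sum over the field to $\kappa k\lambda$. Each sleep causes of order $e^{-k}/k$ misses. The tracking error is therefore of order $\lambda e^{-k}$, which forces $k\ge\log\lambda-O(1)$.

### 5.2 Need for ranks

The controller does not know $r$. After a miss, the intruder may be surrounded by sensors that are already committed to long sleeps. To recover quickly, we make a sparse hierarchy of columns more cautious than the rest.

Let the *rank* $v(y)$ be the largest integer $j\le\log_2L$ such that $2^j$ divides the first coordinate of $y$. Given a parameter $K\ge1$, set
$$k_y=K+\sigma v(y),$$
where $\sigma\ge 1$ is a constant fixed in Lemma 3. At most a fraction $2^{1-j}$ of the sensors have rank $j$ or more. Hence
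$$\frac1N\sum_yk_y\le K+C,\qquad \frac1N\sum_yk_y^4\le CK^4. \tag{2}$$

### 5.3 Distance-based Sleep–wake Algorithm (DSA)

**Algorithm 1.** At each time $n=0,1,2,\dots$:

1. Let $\hat l_n$ be the cell of the latest detection and $A_n\ge0$ the time elapsed since it.
2. For each awake sensor $y$, compute $\rho=\big(\operatorname{dist}(\hat l_n,y)-bA_n\big)_+$.
3. Assign it the sleep time $a_n(y)=\lfloor\theta(\rho,k_y)_+\rfloor$.

By the triangle inequality, the true distance $r=\operatorname{dist}(l_n,y)$ satisfies
$$r-2bA_n\le\rho\le r. \tag{3}$$

### 5.4 Optimality of DSA

The analysis has two steps.

- Proposition 1 bounds the energy and the error of DSA. The ranks keep $A_n$ small enough for the count in Section 5.1 to be valid.
- Proposition 2 bounds every informed policy from below. It rests on a function that satisfies the one-sensor Bellman inequality for all sleep times at once.

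Let $\delta_N=0$ on the torus and $\delta_N=5/\lambda$ on the grid.

**Proposition 1.** *For $\log\lambda\le K\le2\lambda^{1/4}$, DSA has $W\le\kappa\lambda(K+C)$ and $\varepsilon\le C\lambda e^{-K}$.*

**Proposition 2.** *Let $0\le\Lambda\le\exp(2\lambda^{1/4})$, and put $B(\Lambda)=\kappa\lambda\,[\log(\Lambda+\lambda\log\lambda)-C]$ for a suitable $C$. Every informed policy satisfies*
$$W_n+\kappa\Lambda\,\varepsilon_n\ \ge\ B(\Lambda)\,(1-\delta_N-\varepsilon_n)_+-o(1)\qquad(n\to\infty).$$

These bounds match, which gives the main result.

**Theorem 1.** *On the planar grid and torus, uniformly for $\exp(-\lambda^{1/4})\le\varepsilon\le1-\lambda^{-1/2}$,*
$$W^*(\varepsilon)=\kappa\,(1-\varepsilon)\log N\,\Big[\log\log N+\log\Big(\log\log N+\frac1\varepsilon\Big)+O(1)\Big].$$
*The same formula holds for the infimum over informed policies.*

For example, if the intruder chooses uniformly among its own cell and the eight adjacent ones, then $\kappa=4\pi/3$.

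For the average cost, define the critical price
$$c_N=\frac1{\kappa\log N\,(\log\log N+\log\log\log N)}.$$

**Theorem 2.** *Let $d=2$.*

*(a) For $\exp(-\lambda^{1/4})\le c\le1/\lambda$,*
$$(1-\delta_N)\min\{1,\ \kappa c\lambda(\log\tfrac1c-C)\}\ \le\ J^*(c)\ \le\ \min\{1,\ \kappa c\lambda(\log\tfrac1c+C)\}.$$

*(b) Fix $s>0$ and let $c=sc_N$. Suppose that $J(\pi_N)-J^*(c)\to0$ as $N\to\infty$. Then $\varepsilon(\pi_N)\to0$ if $s<1$, and $\varepsilon(\pi_N)\to1$ if $s>1$.*

*(c) On the torus, the dormant policy is exactly optimal for all $c\ge(1+C/\log\lambda)\,c_N$.*

## 6. Other Dimensions

The sum of $r^{-2}$ over the field is dominated by nearby sensors when $d=1$ and by distant ones when $d\ge3$. Accordingly, the logarithms disappear.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. On the grid and the torus, $W^*(\varepsilon)=\Theta(1)$ for $d=1$, and $W^*(\varepsilon)=\Theta(N^{1-2/d})$ for $d\ge3$. The constants depend on $\mu$ and $\varepsilon$.*

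## 7. Discussion

With a waking channel, the controller can activate the at most $3^d$ cells that the intruder can reach next, and never miss. Theorems 1 and 3 therefore measure what that channel is worth. In the plane it saves a factor of order $\log N\log\log N$. By contrast, free and exact knowledge of the intruder's location saves only a fraction $O(1/\log\log N)$ of the energy.

The planar tradeoff is asymptotically linear. For any fixed $q<1$, it is optimal to the precision of Theorem 1 to randomize between almost perfect tracking and the dormant policy. High accuracy is also cheap. Reducing the error from a small constant to $1/\log N$ roughly doubles the energy.

These statements are asymptotic. They give no numerical prediction for the 121-sensor network of [11], whose simulations also use overlapping sensing regions.

## 8. Conclusions and Future Work

We determined the energy needed to track a planar random walk with sleep timers up to an additive $O(\log N)$, and its order in every other dimension. We leave open the constant term in Theorem 1 and the leading constant for $d\ge3$. It would also be interesting to treat several intruders, since one wake-up could then serve them all.

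## Appendix A. Proofs

We take $d=2$ until Section A.5. Write $S_t=X_t-X_0$, $p_t(z)=\mathbb P(S_t=z)$ and $P^\tau h(z)=\mathbb E\,h(z+S_\tau)$.

### A.1 Random walk estimates

We use two facts about symmetric, aperiodic, finite-range walks on $\mathbb Z^2$.

**(F1)** [6, Theorem 2.3.11]. For $|z|<\eta t$,
$$p_t(z)=\frac1{\kappa t}\exp\Big(-\frac{|z|^2}{2t}+O\Big(\frac1{\sqrt t}+\frac{|z|^3}{t^2}\Big)\Big).$$

**(F2)** [6, Section 4.4, in particular Theorem 4.4.4]. The scaled potential kernel $u(z)=\kappa\sum_{t\ge0}(p_t(0)-p_t(z))$ satisfies $u\ge0$, $u(0)=0$ and $Pu-u=\kappa\mathbf 1_{\{0\}}$. Moreover,
$$u(z)=\log|z|^2+\text{const}+O(|z|^{-2})\qquad(z\neq0).$$

**Lemma 1.** *For all $z$, all $t\ge1$ and all $k\ge1$,*
$$p_t(z)\le\frac Ct\,e^{-\eta|z|^2/t},\qquad\qquad \sum_{1\le t\le\theta(|z|,k)}p_t(z)\le\frac{Ce^{-k}}k .$$

*Proof.* For $|\omega|<1/b$, expanding the exponential gives
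$$\log\mathbb E\,e^{\langle\omega,S_1\rangle}\le\frac{|\omega|^2}{2(1-b|\omega|)}.$$
The step law tilted by $e^{\langle\omega,\cdot\rangle}$ gives mass at least $\eta$ to $0$ and to each unit coordinate vector. Its characteristic function therefore has modulus at most $e^{-\eta|\vartheta|^2}$ for $\vartheta\in[-\pi,\pi]^2$, so its $t$-step probabilities are at most $C/t$. With $r=|z|$ and $\omega=z/(t+br)$, undoing the tilt gives
$$p_t(z)\le\frac Ct\exp\Big(-\frac{r^2}{2(t+br)}\Big).$$
If $p_t(z)>0$, then $r\le bt$ and so $t+br\le Ct$. This proves the first bound. It also gives $p_t(z)\le Cg(t+br)$, where $g(s)=s^{-1}e^{-r^2/2s}$.

The function $g$ increases on $(0,r^2/2]$. Hence the sum is at most
$$C\int_0^{r^2/2k}g(s)\,ds+Cg\Big(\frac{r^2}{2k}\Big)\le\frac{Ce^{-k}}k+\frac{Cke^{-k}}{r^2}.$$
The sum is empty unless $r\ge2bk$, and the second bound follows. ∎

For $z\in\mathbb Z^2$ and an integer $\tau\ge1$, put $D=u(z+S_\tau)-u(z)$. By (F2),
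$$\mathbb ED=\kappa\mathbf 1\{z=0\}+\kappa\sum_{t=1}^{\tau-1}p_t(z)\ \ge 0. \tag{4}$$

**Lemma 2.** *Let $k=|z|^2/(2\tau)$.*

*(a) The variable $u(z+S_\tau)-\log(|z|^2+\tau)$ has exponential tails, uniformly in $z$ and $\tau$.*

*(b) If $k\ge1$, then $\mathbb ED^2+\mathbb E|D|^3\le C/k$.*

*(c) There are constants $k_0$ and $C_1$ such that, if $k\ge k_0$ and $|z|\ge k^2$, then*
$$\tfrac12\mathbb ED^2\le\frac1k+\frac{C_1}{k^2},\qquad \mathbb ED\ge\frac{\eta e^{-k}}k .$$

*(d) For each $k_1$ there is $\eta_1\in(0,1]$ such that $\mathbb ED\ge\eta_1$ whenever $k\le k_1$ and $\tau$ is large enough in terms of $k_1$.*

*Proof.* (a) Put $R^2=|z|^2+\tau$, and note that $u(w)=\log(1+|w|^2)+O(1)$. The upper tail follows from Markov's inequality, since $\mathbb E(1+|z+S_\tau|^2)\le3R^2$.

For the lower tail, Lemma 1 gives $p_\tau(w-z)\le C/R^2$ when $|w|\le R/4$, because either $\tau\ge R^2/2$ or $|w-z|\ge R/4$. At most $Ce^{-x}R^2$ points $w$ satisfy $1+|w|^2\le e^{-x}R^2$. For $x\ge\log16$, their total probability is therefore at most $Ce^{-x}$.

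(b) Let $\xi=|S_\tau|/|z|$. Then $\mathbb E\xi^m\le Ck^{-m/2}$ for $m\le8$, so $\mathbb P(\xi>1/2)\le Ck^{-4}$. Since $k\ge 1$, part (a) gives $\mathbb ED^6\le C$. By Cauchy–Schwarz,
$$\mathbb E\big[D^2+|D|^3;\ \xi>\tfrac12\big]\le Ck^{-2}. \tag{5}$$
On $\{\xi\le1/2\}$, (F2) gives $|D|\le C(\xi+|z|^{-2})$. As $|z|^2\ge2k$, the claim follows.

(c) Let $Y=2\langle z,S_\tau\rangle/|z|^2$, so that $\mathbb EY^2=2/k$. On $\{\xi\le1/2\}$ we have $D=\log(1+Y+\xi^2)+O(|z|^{-2})$, and hence
$$D^2=Y^2+2Y(\xi^2-Y^2/2)+O(\xi^4+|z|^{-2}).$$
The middle term is odd in $S_\tau$, so it has mean zero on this symmetric event. Together with (5), this gives the first bound.

For the second, consider the integers $t\in[\tau(1-1/k),\tau-1]$. There are at least $\tau/(2k)$ of them, because $\tau/k\ge k^2/2$. For these $t$,
$$\frac{|z|}t\le\frac4k,\qquad \frac{|z|^3}{t^2}\le16,\qquad \frac{|z|^2}{2t}\le k+2 .$$
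If $k_0$ is large, (F1) gives $p_t(z)\ge\eta e^{-k}/\tau$. Now apply (4).

(d) By (F1), $\tau p_t(z)$ is bounded below for $\tau/2\le t<\tau$. Apply (4) again. ∎

### A.2 Analysis of DSA

**Lemma 3.** *If $\sigma$ is a sufficiently large constant, then $\sup_n\mathbb EA_n^4\le C\lambda$.*

*Proof.* Fix $t$ and $k\ge1$. Suppose that a sensor with $k_y\ge k$ misses the intruder at time $t$. It was last awake at some time $t-m$, where $1\le m\le\rho^2/(2k)$. By (3), $\rho\le\min\{|X_t-X_{t-m}|,CL\}$.

Choose $i\ge0$ with $2^i\le\rho<2^{i+1}$. Then the walk, read backwards from time $t$, moves a distance $2^i$ within $2\cdot4^i/k$ steps. By Hoeffding's maximal inequality this has probability at most $Ce^{-\eta_0k}$, where $C$ and $\eta_0$ depend only on $\mu$. There are $O(\lambda)$ values of $i$, so
$$\mathbb P(\text{a sensor with }k_y\ge k\text{ misses at time }t)\le C\lambda e^{-\eta_0k}. \tag{6}$$

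Now let $1\le j\le\log_2L$. The preimages of the columns of rank at least $j$ are at most $2^{j+1}$ apart. The first coordinate of the walk cannot jump over a column. From any start, it meets one of these columns within $C4^j$ steps with probability at least $1/2$.

If $A_n\ge8^j$, then during the last $8^j$ instants the intruder either avoided these columns or was missed on one of them. Hence
$$\mathbb P(A_n\ge8^j)\le Ce^{-\eta2^j}+C\,8^j\lambda\,e^{-\eta_0\sigma j}. \tag{7}$$

For $j>\log_2L$ the left side is zero. Indeed, once $bA_n$ exceeds the diameter of $V$, every sensor that wakes stays awake until the next detection. All sleeps last at most $CL^2$ steps, so $A_n\le CL^2<L^3$.

Take $\sigma\ge20/\eta_0$ and $j_0=\lceil\frac19\log\lambda\rceil$. Then $8^{4j_0}\le C\lambda$, and $\lambda\le e^{9j}$ for $j\ge j_0$. Since $5\log8+9<20$, (7) gives $\sum_{j\ge j_0}8^{4(j+1)}\mathbb P(A_n\ge8^j)\le C$. ∎

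**Proof of Proposition 1.** A *wake-up* is a pair $(y,T)$ such that sensor $y$ is awake at time $T$. Write $r=\operatorname{dist}(l_T,y)$ and $k=k_y$. Call the wake-up *near* if $r<k^2$ or $r<A_T^2$, and *far* otherwise.

*Near wake-ups.* Sensor $y$ has $r<k_y^2$ for a long-run fraction at most $Ck_y^4/N$ of the time. At time $T$, at most $C(1+A_T^4)$ sensors have $r<A_T^2$. By (2) and Lemma 3, near wake-ups occur at a total rate of at most $CK^4+C\lambda\le C\lambda$.

*Far wake-ups.* Here $A_T/r\le1/k$ and $k/r\le1/k$. By (1) and (3), the time until $y$ is next awake is at least
$$\theta(\rho,k)\ \ge\ \frac{r^2-4bA_Tr}{2k}-br\ \ge\ t_0:=\frac{r^2}{2k}\Big(1-\frac{6b}k\Big).$$
Condition on the full history up to time $T$. The mean of $\operatorname{dist}(l_{T+t},y)^2$ is then at most $r^2+2t$. By Jensen's inequality,
$$\mathbb E\sum_{0\le t<t_0}\frac1{1+\operatorname{dist}(l_{T+t},y)^2}\ \ge\ \frac{t_0}{1+r^2+2t_0}\ \ge\ \frac1{2k+C}. \tag{8}$$
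These time intervals are disjoint for distinct wake-ups of $y$. The long-run rate of far wake-ups of $y$ is therefore at most
$$\frac{2k_y+C}N\sum_{x\in V}\frac1{1+\operatorname{dist}(x,y)^2}\ \le\ \frac{2k_y+C}N\sum_{|z|\le CL}\frac1{1+|z|^2}\ \le\ \frac{2k_y+C}N\Big(\frac{\kappa\lambda}2+C\Big).$$
Summing over $y$, using (2) and adding the near wake-ups gives $W\le\kappa\lambda(K+C)$.

*Misses.* The function $\theta(\cdot,k)_+$ is nondecreasing, so the sleep after any wake-up lasts at most $\theta(r,k)_+$ steps. We may assume that this number is positive.

A preimage of $y$ at distance $r'\ge r$ from $X_T$ satisfies
$$\theta(r',kr'/r)=\frac{r'}r\,\theta(r,k)\ge\theta(r,k).$$
By Lemma 1, the expected number of visits to it during the sleep is at most $Ce^{-kr'/r}/k$. Since $r\le CL$, at most $Cm^2$ preimages have $r'\le mr$. Summing over preimages, each wake-up is followed by at most $Ce^{-K}/K$ expected misses before the next one. Hence $\varepsilon\le CWe^{-K}/K\le C\lambda e^{-K}$. ∎

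### A.3 Analysis of informed policies

Let $\alpha\in(0,1)$ be a small constant, chosen in Lemma 4, and put
$$F(x)=\log(1+\alpha+\alpha x),\qquad M=\lambda-15\log\lambda .$$
Define a continuous nondecreasing function $\psi$ on $\mathbb R$ by
$$\psi=\Lambda\ \text{ on }(-\infty,0],\qquad \psi'=F(\psi)\ \text{ on }(0,M),\qquad \psi=\psi(M)\ \text{ on }[M,\infty).$$
Let $f(s)=\int_0^s\psi$, which is convex and nondecreasing. We need three properties of these functions.

First, on $(0,M)$ we have $(F\circ\psi)'=\alpha F(\psi)e^{-F(\psi)}\le\alpha$. So $F\circ\psi$ is $\alpha$-Lipschitz on $\mathbb R$, and $f''\le F\circ\psi$ almost everywhere. Taylor's formula gives, for all real $s$ and $x$,
$$f(s-x)-f(s)\le-\psi(s)\,x+\tfrac12F(\psi(s))\,x^2+\alpha|x|^3. \tag{9}$$

Second, the Lipschitz bound gives $\psi'\le F(\Lambda)+M\le2\lambda$. Thus $\psi\le\Lambda+2\lambda^2$, and
$$F\circ\psi\le3\lambda^{1/4}. \tag{10}$$

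Third,
$$\psi(M)-\Lambda\ge\lambda\,[\log(\Lambda+\lambda\log\lambda)-C]. \tag{11}$$
To see this, note that $\psi'\ge F(\Lambda)\ge\log(1+\Lambda)-C$ on $(0,M)$. Also $\psi'\ge F(0)>0$, so $\psi(s)\ge\eta s$ and $\psi'(s)\ge\log s-C$. Integrating gives $\psi(s)\ge\frac12s\log s$ for $C\le s\le M$. In that range, therefore, $\psi'(s)\ge\log s+\log\log s-C$. Integrating the first and the last of these bounds on $\psi'$ gives (11) with the factor $M$ in place of $\lambda$. The difference is $O(\lambda^{1/4}\log\lambda)$, which is absorbed in $C$.

Now set
$$s(z)=\lambda-8\log\lambda-u(z).$$
By (F2), $s(z)\ge M$ whenever $|z|\le\lambda^3$. The next lemma is the Bellman inequality for one sensor.

**Lemma 4.** *If $\alpha$ is a sufficiently small constant, then for all $z\in\mathbb Z^2$ and all $\tau\ge1$,*
$$\Delta:=\mathbb Ef(s(z+S_\tau))-f(s(z))\ \le\ 1-\kappa\psi(M)\mathbf 1\{z=0\}.$$

*Proof.* Write $s=s(z)$, $\psi=\psi(s)$ and $k=|z|^2/(2\tau)$, so that $s(z+S_\tau)=s-D$. With the constants of Lemma 2(c), put $C_2=C_1+2$ and $k_1=\max\{k_0,C_2+2\}$.

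*Case 1: $|z|\le\lambda$ and $\tau\le\lambda^2$.* Then $|z+S_\tau|\le\lambda^3$, so $f$ is affine on the relevant range. Hence $\Delta=-\psi(M)\,\mathbb ED$, and (4) gives the claim.

In the remaining cases we assume that Case 1 does not hold.

*Case 2: $z=0$.* Now $\tau>\lambda^2$ and $D\ge0$. By Lemma 2(a), $D\ge\log\lambda$ with probability at least $1/2$. Since $f$ is nondecreasing and $s(0)=M+7\log\lambda$,
$$\Delta\le-\tfrac12\psi(M)\log\lambda\le-\kappa\psi(M).$$

*Case 3: $z\ne0$ and $k\le k_1$.* Now $\tau\ge\lambda^2/(2k_1)$, so $\mathbb ED\ge\eta_1$ by Lemma 2(d). Put $D'=D-\mathbb ED+\eta_1$. Then $D'\le D$ and $\mathbb ED'=\eta_1$. By Lemma 2(a), the second and third absolute moments of $D'$ are at most $C$. Using the monotonicity of $f$, (9) and $F(\psi)\le\alpha(1+\psi)$, we get
$$\Delta\le\mathbb Ef(s-D')-f(s)\le-\eta_1\psi+C\alpha(1+\psi).$$
This is at most $1$ for small $\alpha$.

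*Case 4: $k_1<k\le\sqrt\lambda$.* Here $|z|>\lambda$, since otherwise $\tau>\lambda^2$ and $k<1/2$. So $|z|\ge k^2$, and Lemma 2(c) applies. The inequality $\log x\le y+xe^{-y}$ with $y=k-C_2$ gives
$$F(\psi)\le k-C_2+(2+\alpha\psi)e^{C_2-k}.$$
As $\frac12\mathbb ED^2\le\frac1k+\frac{C_1}{k^2}\le\frac2k$ and $4e^{C_2-k}\le1$, it follows that
$$
\begin{aligned}
\tfrac12F(\psi)\,\mathbb ED^2&\le\Big(1-\frac{C_2}k\Big)\Big(1+\frac{C_1}k\Big)+\frac2k(2+\alpha\psi)e^{C_2-k}\\
&\le1-\frac1k+2\alpha e^{C_2}\,\psi\,\frac{e^{-k}}k .
\end{aligned}
$$
By (9) and Lemma 2(b),(c),
$$\Delta\le1-\frac{1-C\alpha}k-\big(\eta-2\alpha e^{C_2}\big)\,\psi\,\frac{e^{-k}}k .$$
This is at most $1$ for small $\alpha$. The constants in Cases 3 and 4 come from Lemma 2 and do not depend on $\alpha$.

*Case 5: $k>\sqrt\lambda$.* By (4), (9), (10) and Lemma 2(b), $\Delta\le C\lambda^{1/4}/k\le1$. ∎

**Proof of Proposition 2.** Define
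$$h(z)=f(s(z))-\Lambda s(z)=\int_0^{s(z)}(\psi-\Lambda)\ \ge0 .$$
Lemma 4 and (4) give
$$P^\tau h(z)-h(z)\le1-\kappa(\psi(M)-\Lambda)\mathbf 1\{z=0\}+\kappa\Lambda\sum_{t=1}^{\tau-1}p_t(z). \tag{12}$$
The function $h$ vanishes where $s(z)\le0$, so it is supported in $|z|\le CL\lambda^{-4}$. By (10), $h\le\lambda^3$. Hence $\|h\|_1\le CN\lambda^{-5}$.

*Passing to the finite field.* On the torus, call every sensor *interior*. On the grid, call a sensor interior if both its coordinates lie in $[L/\lambda,\ L-1-L/\lambda]$. At most a fraction $\delta_N$ of the sensors are not interior.

The preimages of an interior sensor $y$ are at mutual distance at least $R=\eta L/\lambda$. Define the bounded function
$$H(x)=\sum_{y'\in\phi^{-1}(y)}h(x-y').$$
Given $x$, let $y_0$ be a nearest preimage of $y$. Every other preimage has $|x-y'|\ge R/2$, which is much larger than the radius of the support of $h$. By Lemma 1,
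$$\sum_{y'\ne y_0}P^\tau h(x-y')\le\|h\|_1\sum_{y'\ne y_0}\frac C\tau e^{-\eta|x-y'|^2/\tau}\le\frac{C\|h\|_1}{R^2}\le\frac1\lambda .$$
For the middle inequality, compare the sum with a Gaussian integral over the disjoint discs of radius $R/2$ around the points $y'$. Thus $P^\tau H(x)-H(x)$ is at most $1/\lambda$ plus the right side of (12), evaluated at $z=x-y_0$.

*Telescoping.* Let $0=T_0<T_1<\cdots$ be the times at which $y$ is awake, and fix a horizon $n$. For $T_i<n$, the duration $\tau=\min\{T_{i+1},n\}-T_i$ is determined at time $T_i$, before any later step of the walk. This is where the absence of a waking channel is used.

We may therefore apply the last bound conditionally, with $x=X_{T_i}$. The event $z=0$ is a detection by $y$. The sum in (12) is at most the expected number of misses by $y$ during this interval. Summing over $i$, and counting events of sensor $y$ before time $n$, we obtain
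$$-\|H\|_\infty\le\Big(1+\frac1\lambda\Big)\mathbb E[\text{wake-ups}]-\kappa(\psi(M)-\Lambda)\,\mathbb E[\text{detections}]+\kappa\Lambda\,\mathbb E[\text{misses}].$$

Sum over the interior sensors and divide by $n$. Since the stationary law is uniform, these sensors make at least $1-\delta_N-\varepsilon_n-o(1)$ detections per step. Finally, divide by $1+1/\lambda$ and apply (11). ∎

### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For the upper bound, put $\varepsilon'=(\log\lambda+1/\varepsilon)^{-1}\le\varepsilon$ and $K=\log(C\lambda/\varepsilon')$. By Proposition 1, DSA has error at most $\varepsilon'$. Run it with probability $(1-\varepsilon)/(1-\varepsilon')$, and run the dormant policy otherwise. The error is then at most $\varepsilon$. Since $K\varepsilon'=O(1)$, the energy is at most
$$\frac{1-\varepsilon}{1-\varepsilon'}\,\kappa\lambda(K+C)\le(1-\varepsilon)\,\kappa\lambda\,\big(\log(\lambda/\varepsilon')+O(1)\big).$$

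For the lower bound, apply Proposition 2. If $\varepsilon\ge1/\log\lambda$, take $\Lambda=0$. Otherwise take $\Lambda=\lambda/\varepsilon$, so that $\kappa\Lambda\varepsilon=\kappa\lambda\le2\kappa\lambda(1-\varepsilon)$. In both cases $B(\Lambda)\ge\kappa\lambda(\log(\lambda/\varepsilon')-C)$. The term $\delta_N$ is absorbed in the $O(1)$, because
$$\frac{\delta_N\log(\lambda/\varepsilon')}{1-\varepsilon}=O(\lambda^{-1/4}).$$

The upper bound uses an admissible policy and the lower bound covers informed policies, so the formula holds for both classes. ∎

**Proof of Theorem 2.** (a) For the upper bound, use the dormant policy or DSA with $K=\log(1/c)$.

For the lower bound, Proposition 2 with $\Lambda=0$ gives
$$cW_n+\varepsilon_n\ge\varepsilon_n+cB(0)(1-\delta_N-\varepsilon_n)_+-o(1). \tag{13}$$
Hence $J^*(c)\ge(1-\delta_N)\min\{1,cB(0)\}$ for every $c$. This proves the claim when $c\ge1/(4\kappa\lambda\log\lambda)$.

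For smaller $c$, take $\Lambda=1/(2\kappa c)$. Then
$$cW_n+\varepsilon_n\ge\tfrac12\varepsilon_n+cB(\Lambda)(1-\delta_N-\varepsilon_n)_+-o(1),$$
so $J^*(c)\ge(1-\delta_N)\min\{\frac12,cB(\Lambda)\}$. In this range of $c$, both $\frac12$ and $cB(\Lambda)$ are at least $\kappa c\lambda(\log\frac1c-C)$.

(b) As $N\to\infty$ we have $cB(0)\to s$, and $J^*(c)\to\min\{1,s\}$ by (a). By (13),
$$J(\pi_N)\ge s+(1-s)\,\varepsilon(\pi_N)-o(1).$$
Comparing the two proves both claims.

(c) Here $\delta_N=0$ and $cB(0)\ge1$, so (13) gives $J^*(c)\ge1$. ∎

### A.5 Proof of Theorem 3

*Upper bounds.* Run DSA with (1) replaced by $\theta(r,k)=r^\beta/(k\nu)$. Here $(\beta,\nu)=(3/2,1)$ for $d=1$, and $(\beta,\nu)=(5/2,\sqrt L)$ for $d\ge3$. In both cases $\theta(r,k)\le Cr^2$ for $1\le r\le CL$.

The argument for (6) now gives the bound
$$\sum_{1\le2^i\le CL}C\exp\big(-\eta k\nu\,2^{i(2-\beta)}\big)\le Ce^{-\eta_0k},$$
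because the numbers $\nu2^{i(2-\beta)}$ form a geometric progression that is bounded below. A sufficiently large constant $K=K(\varepsilon)$ therefore gives error at most $\varepsilon$. Moreover, (7) holds without the factor $\lambda$, with cells of a common first coordinate in place of columns. So $\sup_n\mathbb EA_n^d\le C$ if $\sigma$ is large.

Wake-ups with $r\le4bA_T+2$ thus occur at a total rate of at most $C$. For any other wake-up, (3) gives $\rho\ge r/2$. The next wake-up of that sensor is then at least $t_0=\theta(r/2,k_y)$ steps later. As in (8),
$$\mathbb E\sum_{0\le t<t_0}\big(1+\operatorname{dist}(l_{T+t},y)^2\big)^{-\beta/2}\ge\frac{t_0}{(1+r^2+dt_0)^{\beta/2}}\ge\frac\eta{k_y\nu}.$$
It follows that
$$W\le C+CK\nu\sum_{|z|\le CL}(1+|z|^2)^{-\beta/2}.$$
This is $O(K)$ for $d=1$ and $O(KL^{d-2})$ for $d\ge3$.

*Lower bounds.* Every detection needs an awake sensor, so $W^*(\varepsilon)\ge1-\varepsilon$. This settles $d=1$.

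For $d\ge3$, let $Q$ be the transition matrix of $l_n$. The local central limit theorem [6, Theorem 2.1.1] gives $p_{L^2}(z)\ge\eta L^{-d}$ for $|z|\le CL$. Hence $Q^{L^2}(x,y)\ge\eta/N$ for all $x$ and $y$. Since the uniform law is stationary, iteration gives
$$Q^t(x,y)\ge\frac{1-(1-\eta)^{\lfloor t/L^2\rfloor}}N .$$
The function $G_y(x)=\sum_{t\ge0}(Q^t(x,y)-1/N)$ therefore satisfies, for all $\tau\ge1$,
$$Q^\tau G_y(x)-G_y(x)=\sum_{t<\tau}\Big(\frac1N-Q^t(x,y)\Big)\le\frac{CL^2}N-\mathbf 1\{x=y\}.$$
Telescoping as in Proposition 2 yields $CL^2W_n/N\ge1-\varepsilon_n-o(1)$. Hence $W^*(\varepsilon)\ge\eta(1-\varepsilon)N^{1-2/d}$. ∎
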